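\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{algpseudocode}

\newtheorem{theor}{Theorem}
\newtheorem{defi}[theor]{Definition}
\newtheorem{lemma}[theor]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dt}[1]{\|#1\|_{\mathbb{T}}}
\renewcommand{\Re}{\mathrm{Re}\,}

\begin{document}

\begin{center}
{\Large Explicit sampling sets of almost optimal size\\ in finite vector spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We construct two explicit sampling sets for signals with $t$ large Fourier coefficients on $G=\F_p^r$, with bounds uniform in $p$ and $r$. The first has $t^{1+o(1)}\log|G|$ points, which is optimal up to the factor $t^{o(1)}$ for all $p$, $r$ and $t$. It yields a $t$-term approximation whose $\ell^1$ error is at most $1+\eta$ times the best possible, for any fixed $\eta>0$. The second has $t^{1+o(1)}\log|G|\log\log|G|$ points and allows deterministic reconstruction with $t^{1+o(1)}\log|G|(\log\log|G|)^{O(1)}$ operations. For large $p$ this algorithm has an additional error $2^{-\kappa}\|\widehat f\|_1$, where $\kappa$ is arbitrary and costs a factor $\kappa^2$ in time.
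\end{abstract}

\section{Introduction}

A basic question of compressive sensing is how many values of a function on a finite abelian group $G$ are needed to recover it, if it is close to a combination of $t$ characters. Stable recovery requires $\Omega(t\log(e|G|/t))$ values \cite{FPRU}, and $O(t\log^2t\log|G|)$ random points suffice with high probability \cite{HR}. The true answer is thus essentially linear both in $t$ and in $\log|G|$.

Explicit constructions lose in at least one of these parameters. For $G=\F_p^r$, Morotti \cite{Mo} gave sets of sizes $O(pt^2r^2)$ and $O(pt^2r^3\log p)$, the second with an algorithm running in time $O(p^2t^2r^3\log p)$. Both achieve $1+3\sqrt2$ times the best $t$-term error in $\ell^1$. Her work builds on \cite{BIS,Iw}. For cyclic $2$-groups, Li and Nakos \cite{LN} find $O(t^2\log|G|)$ points in time polynomial in $|G|$, with a stronger, coordinatewise error bound. Explicit restricted isometries with fewer than $t^2$ rows were constructed in \cite{BDFKK} and recently in \cite{KM}, but these results do not provide sampling sets for the full character system of a given group. For randomized algorithms, which succeed for each fixed signal with good probability, see \cite{CL} and its references.

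The closest earlier result is due to Cheraghchi and Indyk \cite{CI}. For $p=2$ and fixed $\gamma>0$ they use a linear version of the condenser of \cite{GUV} to obtain $t^{1+\gamma}(\log|G|)^{2/\gamma+O(1)}$ samples and operations. The exponent of $\log|G|$ grows as that of $t$ approaches $1$. Even a bound $t(\log|G|)^C$ with fixed $C>1$ would be polynomially far from optimal whenever $t$ is polynomial in $\log|G|$.

This paper obtains exponent $1+o(1)$ for $t$ together with exponent exactly $1$ for $\log|G|$, for every prime $p$. The size $pt^2r^2$ of \cite{Mo} becomes $t^{1+o(1)}r\log p$, and the constant $1+3\sqrt2$ becomes $1+\eta$. With a further factor $\log\log|G|$ in the number of samples, the reconstruction time is also almost linear in $t\log|G|$.

As in \cite{BGIKS,CI}, the samples sort the frequencies into buckets according to a lossless expander. The main new step is Lemma \ref{top}. Using the matrix expander Chernoff bound \cite{GLSS}, it cuts a small-bias set into pieces whose lengths are bounded in terms of $t$ alone, while increasing the total length only by a factor $O(\log t)$. All later losses then depend on $t$ only. The remaining steps adapt the design-based condensers and extractors of \cite{NW,Tr,RRV,TUZ} to phases of characters. For fast reconstruction each bucket reveals only a short piece of a frequency. The pieces are linked along expanders, an idea from \cite{GLPS,LNNT}, for which we give an almost linear time implementation.

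\section{Notation}\label{s1}

Let $p$ be a prime, $G=\F_p^r$ and $1\le t<|G|$. Logarithms are to base $2$, and
\[n:=\max\{2,\lceil\log|G|\rceil\}.\]
For $\theta\in\R/\Z$ let $e(\theta)=e^{2\pi i\theta}$, let $\{\theta\}$ be its representative in $[0,1)$ and let $\dt\theta$ be its distance from $0$. We identify $x\in G$ with the linear form $y\mapsto x\cdot y$ and put $\langle x,y\rangle=x\cdot y/p\in\R/\Z$ and $\chi_y(x)=e(\langle x,y\rangle)$. Every $f:G\to\C$ is written as $f=\sum_{y\in G}\widehat f_y\chi_y$.

For $u\in\C^G$ let $u^{[j]}$ be obtained by keeping $j$ entries of largest modulus and setting the others to zero. Put $\|u\|_{(j)}=\|u^{[j]}\|_1$ and $\sigma_j(u)=\|u-u^{[j]}\|_1$. We fix $0<\eta\le1$ and look for $g$ with at most $t$ non-zero entries and
\[\|\widehat f-g\|_1\le(1+\eta)\sigma_t(\widehat f).\]
Implied constants may depend on $\eta$, but not on $p$, $r$ or $t$. With the absolute constant $\delta_0\le1/16$ of Lemma \ref{locate}, set
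\[\alpha:=\delta_0/8,\qquad\delta:=\alpha/16,\qquad\epsilon:=\eta\delta/1200.\]
Let $k$ be the least integer with $2^k\ge2t$ and $k\ge k_0$, where $k_0$ is sufficiently large in terms of $\eta$. The letters $E$ and $\cT$ denote quantities, not always the same, with
\[E\le2^{O(k^{2/3}\log k)}=t^{o(1)},\qquad\cT\le tEn(\log n)^{O(1)}.\]
We call $p$ \emph{small} if $p\le B_0:=2^{\lceil k^{1/3}\rceil}$, and \emph{large} otherwise. Any fixed prime can be made small by increasing $k_0$.

One operation is an arithmetic operation, comparison or memory access, either on integers with $O(\log(ptn))$ bits or on exact real numbers. Rounding to such an integer and evaluating $e(\theta)$, a modulus or an argument also count as one operation. Sparse vectors are stored by their non-zero entries. We use fast polynomial arithmetic and fast Chinese remaindering as in \cite{GG}.

A \emph{list} $W$ is a finite sequence in $G$. Averages $\Ex$ are uniform, and $\widehat W(z):=\Ex_{x\in W}\chi_z(x)$. We say that $W$ \emph{separates} $T\subseteq G$ if $|\widehat W(y-y')|\le1/2$ for all distinct $y,y'\in T$. Extending a finite family by cyclic repetition at most doubles the average of a non-negative function.

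A \emph{$\lambda$-expander} is a regular undirected multigraph whose transition matrix has norm at most $\lambda$ on the functions of mean zero. For $\lambda\le1/2$ there are explicit ones on any number of vertices that is a power of two. Their degree is a power of two, depends only on $\lambda$, and is at most $\lambda^{-O(1)}$. (Take powers of the Gabber--Galil graphs \cite[Section 8]{HLW}. Then either double the edges or tensor with the complete graph with loops on two vertices.)

\section{Sizes of the sets and running times}

The table lists the results of this paper and the deterministic results mentioned above.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
&Group&Sampling set&Reconstruction\\
\hline
Theorem \ref{first}&$\F_p^r$&$tEn$&$\ell^1$-minimization\\
Theorem \ref{second}(a)&$\F_p^r$, $p$ small&$tEn\log n$&$tEn(\log n)^{O(1)}$\\
Theorem \ref{second}(b)&$\F_p^r$, $p$ large&$tEn\log n$&$\kappa^2tEn(\log n)^{O(1)}$\\
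\hline
\cite{Mo}&$\F_p^r$&$O(pt^2r^2)$&$O(p^rt^2r^2)$\\
\cite{Mo}&$\F_p^r$&$O(pt^2r^3\log p)$&$O(p^2t^2r^3\log p)$\\
\cite[Cor.~13]{CI}&$\F_2^r$&$O(t^{1+\gamma}(n\log t)^{2+2/\gamma})$&$|G|^{O(1)}$\\
\cite[Thm.~1]{CI}&$\F_2^r$&$t^{1+\gamma}n^{2/\gamma+O(1)}$&$t^{1+\gamma}n^{2/\gamma+O(1)}$\\
\cite[Thm.~2.7]{LN}&$\Z/2^n\Z$&$O(t^2n)$&$O(|G|tn^2)$\\
\cite[Thm.~2.8]{LN}&$\Z/2^n\Z$&$O(t^2n^2)$&$O(t^2n^3)$\\
\hline
\end{tabular}
\end{center}

Theorem \ref{second}(b) has the additional error $2^{-\kappa}\|\widehat f\|_1$, but its sampling set does not depend on $\kappa$. The fast algorithm of \cite{CI} assumes samples of bounded bit length, and \cite{LN} assumes a bounded signal-to-noise ratio. Our sets, and the tables used by the algorithm, are constructed once with $tEn^{O(1)}$ operations.

\section{Construction of the sampling sets}\label{s2}

We begin with a list of length $O(n)$ that separates $G$. We then cut it into short lists and turn each of these into a family of hash functions. The first lemma is derandomized squaring \cite{RV}.

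\begin{lemma}\label{amp}
Let $0<\zeta,\beta\le1/2$. From a list $W$ one can construct a list $W'$ such that $\Re\widehat W(z)\le1-\zeta$ implies $|\widehat{W'}(z)|\le\beta$. The length of $W'$ is a power of two, depends only on $|W|,\zeta,\beta$, and is at most $|W|(\zeta\beta)^{-O(1)}$.
\end{lemma}

\begin{proof}
Concatenate $W$, $-W$ and enough zeros to make the length a power of two in $[4|W|,8|W|)$. The coefficient at $z$ now lies in $[0,1-\zeta/4]$.

One step replaces a list $(x_i)$ by the list of the $x_i+x_j$, where $ij$ runs over the directed edges of a $\lambda$-expander. Splitting $i\mapsto\chi_z(x_i)$ into its mean and the rest shows that a bound $w$ for the modulus of the coefficient becomes $w^2+\lambda(1-w^2)$. For $\lambda=1/8$ and $w\ge1/2$ this multiplies $1-w$ by at least $21/16$. So $O(\log(1/\zeta))$ steps give the bound $1/2$, and one more gives $\beta_0:=3/8$. Further steps with $\lambda=\beta_i^2$ give $\beta_{i+1}:=2\beta_i^2$, that is $2\beta_i=(3/4)^{2^i}$. We stop when $\beta_i\le\beta$. The degrees used in these last steps have product $\beta^{-O(1)}$.
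\end{proof}

For the next three lemmas let $q$ be the least power of $p$ with $q\ge4n$, and let $r'=\lceil r/\log_pq\rceil$. Embed $G$ linearly in the polynomials of degree less than $r'$ over $\F_q$. Evaluation at $4r'$ distinct points gives $\F_p$-linear maps $L_1,\dots,L_{4r'}:G\to\F_q$. For $z\ne0$ at least three quarters of the $L_i(z)$ are non-zero. This Reed--Solomon code can be encoded, and decoded from $r'$ errors, with $n(\log n)^{O(1)}$ operations \cite{Gao,GG}.

If $p<4n$, then $q<16n^2$. If $p\ge4n$, then $q=p$, and we let $\cP$ consist of the $\lceil4\log p/\log n\rceil$ smallest primes that exceed $n$ and differ from $p$. They are at most $n^{C_1}$ for an absolute $C_1\ge1$. An integer $z$ with $0<|z|<p$ is divisible by at most a quarter of them.

\begin{lemma}\label{base}
A list $W_0$ that separates $G$, and whose length is $O(n)$ and a power of two, can be constructed with $n^{O(1)}$ operations.
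\end{lemma}

\begin{proof}
Let $A$ be a finite abelian group and $N\ge8\ln|A|$. Choose $N$ elements $x\in A$ one at a time, so that $\sum_{\chi\ne1}\prod_x(1+\frac12\Re\chi(x))$ never increases. This is possible because a uniform choice preserves it on average. Since $\ln(1+\xi/2)\ge\xi/2-1/4$ for $|\xi|\le1$, the resulting list satisfies $\Ex_x\Re\chi(x)\le3/4$ for all $\chi\ne1$.

If $p<4n$, let $U$ be such a list, of length $O(\log q)$, in the group of $\F_p$-linear forms on $\F_q$.

If $p\ge4n$, take such lists in $\Z/\ell\Z$ for $\ell\in\cP$, all of the same length $O(\log n)$. Replace each entry $x\in\Z/\ell\Z$ by a nearest integer to $px/\ell$. Let $U$ consist of all these integers modulo $p$, followed by equally many ones. Then $|U|=O(\log p)$. For $0<|z|\le p/100$ the average of $\Re e(xz/p)$ over the first half of $U$ is at most $1-3/16+\pi/100$. For $p/100<|z|\le p/2$ the average over the second half is at most $\cos(2\pi/100)$.

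In both cases the list $W$ of the forms $x\circ L_i$, $x\in U$, has length $O(r'\log q)=O(n)$. It satisfies $\Re\widehat W(z)\le1-\zeta$ for $z\ne0$, with an absolute $\zeta>0$. Apply Lemma \ref{amp}.
\end{proof}

The next two lemmas are needed only for fast reconstruction. The first is the usual doubling argument, also used in \cite{Mo,LN}.

\begin{lemma}\label{read}
Given $2^i\theta\in\R/\Z$ up to an error $1/10$ for $0\le i\le I$, one can find $\theta$ up to an error $2^{-I}/10$ with $O(I)$ operations.
\end{lemma}

\begin{proof}
Suppose that $2^{i+1}\theta$ is known up to $\xi\le1/10$. Halving gives two antipodal points, one of which is within $\xi/2$ of $2^i\theta$. It is the one closer to the given value of $2^i\theta$. Descend from $i=I-1$ to $i=0$.
\end{proof}

\begin{lemma}\label{locate}
There are an absolute constant $0<\delta_0\le1/16$ and explicit lists $\Lambda_0,\dots,\Lambda_{n'-1}$ of length $O(\log n)$, with $n'=\Theta(n/\log n)$, such that the following holds. Suppose that an estimate of $\langle x,y\rangle$ is given for every entry $x$ of every list, and that errors larger than $1/10$ occur in at most $\delta_0n'$ lists. Then $y$ can be found with $n(\log n)^{O(1)}$ operations.
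\end{lemma}

\begin{proof}
Put $\delta_0=1/(16C_1)$. It is enough to compute three quarters of the $L_i(y)$ correctly. If $p<4n$, take one list for each $i$. It consists of the $2^jx$ with $0\le j\le\lceil\log p\rceil$ and $x$ a coordinate form of $L_i$. Lemma \ref{read} then applies.

If $p\ge4n$, take for each $i$ and each $\ell\in\cP$ the list of the $2^j\ell^{-1}L_i$ with $0\le j\le\lceil\log\ell\rceil$. For at least three quarters of the $i$, at most $|\cP|/(4C_1)$ of these lists are faulty. Fix such an $i$ and let $c=L_i(y)$. Each of the other lists gives $(\ell^{-1}c)/p$ up to $1/(10\ell)$, the inverse being taken in $\F_p$.

For some $o\in\{0,\lfloor p/2\rfloor\}$, the class $c+o$ has a representative $\tilde c\in[p/8,7p/8]$. We try both values of $o$. If $0\le w<\ell$ and $\ell$ divides $\tilde c+wp$, then $(\ell^{-1}(c+o))/p=(w+\tilde c/p)/\ell$. So the estimate determines $w$, and hence $\tilde c$ modulo $\ell$.

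Combine the computed residues into an integer $\varrho$ modulo $Q=\prod_{\ell\in\cP}\ell$. The product $Q'$ of the primes with a wrong residue is at most $K:=n^{|\cP|/4}$. Moreover $K\ge p$ and $Q>K^4\ge2pK^2$. We have $\varrho-\tilde c=jQ/Q'$ for an integer $j$, so $|\varrho/Q-j/Q'|<1/(2K^2)$. Only one fraction with denominator at most $K$ is this close, and it is a convergent of $\varrho/Q$. As $Q=p^{O(1)}$, Euclid's algorithm finds it, and hence $\tilde c$, with $O(\log p)$ operations. (This is Chinese remainder decoding, see \cite{GRS}.)

We now have at most two candidates, one of which is $c$. Keep the candidate $c'$ for which $(\ell^{-1}c')/p$ is most often within $1/(10\ell)$ of the estimate. For $c$ this happens for at least three quarters of the primes. If it happens at $\ell$ for both $c$ and $c'\ne c$, then $\ell$ divides the representative of $c-c'$ of least modulus. Hence it happens for $c'$ for at most half of the primes.
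\end{proof}

We now shorten $W_0$. A short list cannot separate $G$, but it may separate most of a given small set.

\begin{defi}
A \emph{refinement} of $W$ with \emph{loss} $\xi$ is a family $(W_v)$ of lists of equal length, a power of two, with the following property. If $W$ separates $T$ and $|T|\le2^k$, then there are $T_v\subseteq T$, separated by $W_v$, with $\Ex_v|T_v|\ge(1-\xi)|T|$. The \emph{cost} of the refinement is $\sum_v|W_v|/|W|$.
\end{defi}

When every $W_v$ is refined again in the same way, losses add and costs multiply. The first refinement distributes the entries along a graph, as is done for codes in \cite{ABNNR}. Its analysis uses the following consequence of \cite[Theorem 4.1]{GLSS}. Let $v_1,\dots,v_\Delta$ be a stationary walk on a $\frac12$-expander. Let $A_v$ be Hermitian $N\times N$ matrices with $\|A_v\|\le1$ and $\sum_vA_v=0$. Then for $0<\xi<1$
\begin{equation}\label{chernoff}
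\Pr\Big[\Big\|\frac1\Delta\sum_{j=1}^\Delta A_{v_j}\Big\|\ge\xi\Big]\le2N^2\exp(-\xi^2\Delta/160).
\end{equation}

\begin{lemma}\label{top}
Every list $W$ whose length is a power of two has an explicit refinement with loss $\epsilon/4$, cost $O(k)$ and lists of length at most $2^{O(k)}$.
\end{lemma}

\begin{proof}
Choose $\Delta=O(k/\epsilon^2)$ so large that the norm in \eqref{chernoff} has expectation at most $\epsilon/32$ whenever $N\le2^k$. Let $d_0$ be the degree of our $\frac12$-expanders. If $|W|\le d_0^\Delta$, take $W$ itself.

Otherwise take the expander on $|W|/d_0^{\Delta-1}$ vertices and index the entries $x_\omega$ of $W$ by its walks $\omega=(v_1,\dots,v_\Delta)$. Let $U_v$ contain $x_\omega$ once for each pair $(\omega,j)$ with $v_j=v$, so that $|U_v|=\Delta d_0^{\Delta-1}$. Let $W_v$ be obtained from $U_v$ by Lemma \ref{amp} with $\zeta=1/4$ and $\beta=1/2$. The cost and the lengths are as claimed.

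Let $W$ separate $T$, with $1\le|T|\le2^k$. For each $v$ choose a maximal matching $\mathcal N_v$ among the pairs $\{y,y'\}\subseteq T$ with $\Re\widehat{U_v}(y-y')>3/4$. The set $T_v$ of unmatched elements is separated by $W_v$. With $\mu=\Ex_v|\mathcal N_v|/|T|$, we have to show that $2\mu\le\epsilon/4$.

Let $\Pi_v$ be the orthogonal projection of $\C^T$ onto the span of the vectors $\mathbf 1_y-\mathbf 1_{y'}$ with $\{y,y'\}\in\mathcal N_v$, and let $\overline\Pi=\Ex_v\Pi_v$. The unit vector $\psi_\omega=|T|^{-1/2}(\chi_y(x_\omega))_{y\in T}$ satisfies
\[\psi_\omega^*\Pi_v\psi_\omega=\frac1{|T|}\sum_{\{y,y'\}\in\mathcal N_v}\big(1-\Re\chi_{y-y'}(x_\omega)\big).\]
Since $W$ separates $T$, averaging over independent $\omega$ and $v$ gives $\Ex_\omega\psi_\omega^*\overline\Pi\psi_\omega\ge\mu/2$. On the other hand, if $\omega$ and $j$ are uniform, then $v=v_j$ is uniform and, given $v$, the entry $x_\omega$ is uniform in $U_v$. The choice of $\mathcal N_v$ therefore gives $\Ex_{\omega,j}\psi_\omega^*\Pi_{v_j}\psi_\omega\le\mu/4$. Subtracting,
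\[\frac\mu4\le\Ex_\omega\Big\|\frac1\Delta\sum_{j=1}^\Delta(\overline\Pi-\Pi_{v_j})\Big\|\le\frac\epsilon{32}.\qedhere\]
\end{proof}

The second refinement is a version of the condenser of Ta-Shma, Umans and Zuckerman \cite{TUZ}. We use sets whose complements are almost disjoint. The number of new lists then nearly cancels against the gain in length.

\begin{lemma}\label{shrink}
A list $W$ of length $2^\ell$, with $\ell\ge k^{1/3}$, has an explicit refinement with loss $1/k$, cost $k^{O(1)}$ and lists of length at most $2^{\ell-\sqrt\ell/4}$.
\end{lemma}

\begin{proof}
For a list $U$ put $\rho_U(z)=2\,\Ex_{x\in U}\dt{\langle x,z\rangle}$. From $8\dt\theta^2\le1-\cos2\pi\theta\le2\pi\dt\theta$ we get
\begin{equation}\label{rho}
2\rho_U(z)^2\le1-\Re\widehat U(z)\le\pi\rho_U(z).
\end{equation}

Let $m\in[k^3,2k^3)$ be a power of two and $a\in[\sqrt\ell/2,\sqrt\ell]$ a prime. Since $k\ge k_0$, we have $a^{20}\ge m$. Graphs of polynomials of degree less than $20$ over $\F_a$ thus give sets $I_1,\dots,I_m\subseteq\{1,\dots,\ell+a\}$ of size $a$, with pairwise intersections smaller than $20$. Index $W$ by $\{0,1\}^\ell$. For $\omega\in\{0,1\}^{\ell+a}$ let $x_i(\omega)$ be the entry whose index is $\omega$ with the positions in $I_i$ deleted.

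The new lists are indexed by the pairs $v=(j,\omega_0)$ with $1\le j\le m$ and $\omega_0\in\{0,1\}^{I_j}$. Given $\omega|_{I_j}=\omega_0$, the entry $x_j(\omega)$ is uniform in $W$. For $i\ne j$ the entry $x_i(\omega)$ depends on at most $\ell-a+20$ free bits, so its distribution is that of a list of length $2^{\ell-a+20}$. Let $U_v$ be the concatenation of these $m-1$ lists and one equally long list of zeros. Obtain $W_v$ by Lemma \ref{amp} with $\zeta=1/(98m^2)$ and $\beta=1/2$. There are $m2^a$ lists, of length at most $2^{\ell-a}k^{O(1)}\le2^{\ell-\sqrt\ell/4}$. The cost is $k^{O(1)}$.

Let $W$ separate $T$, with $1\le|T|\le2^k$. Choose $y\in T$, $\omega$ and $\phi\in\R/\Z$ independently and uniformly. Define the bits $Y_i(y)=\lfloor2\{\langle x_i(\omega),y\rangle+\phi\}\rfloor$. By the chain rule for entropy,
\[\sum_{j=1}^mH(Y_j\mid Y_1,\dots,Y_{j-1},\omega,\phi)\le\log|T|\le k.\]
The best guess for a bit is wrong with probability at most half its entropy. So the best guess for $Y_j$ from $Y_1,\dots,Y_{j-1},\omega,\phi$ is wrong with probability at most $k/(2m)$, on average over $j$. Let $\mathrm{err}_v(y)$ be its error probability conditional on $y$ and on $\omega|_{I_j}=\omega_0$. Put $T_v=\{y\in T:\mathrm{err}_v(y)\le1/28\}$. By Markov's inequality, $\Ex_v|T\setminus T_v|\le14k|T|/m\le|T|/k$.

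If $Y_j(y)\ne Y_j(y')$, then the guess is wrong for $y$ or for $y'$, or else $Y_i(y)\ne Y_i(y')$ for some $i<j$. For fixed $\omega$, the probability over $\phi$ that $Y_i(y)\ne Y_i(y')$ is $2\dt{\langle x_i(\omega),y-y'\rangle}$. Hence
\[\rho_W(y-y')\le\mathrm{err}_v(y)+\mathrm{err}_v(y')+m\rho_{U_v}(y-y').\]
For distinct $y,y'\in T_v$ the left side exceeds $1/7$ by \eqref{rho}, so $\rho_{U_v}(y-y')\ge1/(14m)$. By \eqref{rho} and the choice of $\zeta$, the list $W_v$ separates $T_v$.
\end{proof}

Next we pass from short lists to hash functions. If $p$ is small, let $B$ be the least power of $p$ with $B\ge B_0$; a \emph{digit} is an $\F_p$-linear map $G\to\F_B$. If $p$ is large, let $B=B_0$; a \emph{digit} with offset $\phi$ is a map
\[y\mapsto\lfloor B\{\langle x,y\rangle+\phi\}\rfloor,\qquad x\in G.\]
In both cases a digit takes values in a set of size $B$, and $B_0\le B<B_0^2$.

\begin{lemma}\label{digits}
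Let $|W|\le B$. There is an explicit family of $2^\ell$ digits, with $\ell$ prime and $k^{1/3}\le\ell=O(k^{1/3})$, such that any two distinct elements separated by $W$ agree under at most a fraction $20/B$ of them. For large $p$ the common offset is arbitrary, and the elements $x$ do not depend on it.
\end{lemma}

\begin{proof}
By cyclic repetition it suffices to find $B^{O(1)}$ digits with agreement at most $10/B$. Let $|\widehat W(z)|\le1/2$.

If $p$ is small, write $W=(x_0,x_1,\dots)$ and $P_y(X)=\sum_i(x_i\cdot y)X^i$. Take the digits $y\mapsto\mathrm{Tr}_{\F_{B^2}/\F_B}(bP_y(a))$ for $a,b\in\F_{B^2}$. The polynomial $P_z$ is non-zero of degree less than $B$. So at most a fraction $2/B$ of the digits vanish at $z$.

If $p$ is large, let $W^+$ be the list of all $j^{-1}x$ with $x\in W$ and $1\le j\le B$. Then $\Re\widehat{W^+}(jz)\le1-1/(2B)$ for $1\le j\le B$. Lemma \ref{amp} gives a list $V$ of length $B^{O(1)}$ with $|\widehat V(jz)|\le1/B$ for these $j$. Consider the Fej\'er kernel
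\[\Phi_J(\theta)=\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e(j\theta)=\frac{\sin^2\pi J\theta}{J\sin^2\pi\theta}.\]
We have $\Ex_{x\in V}\Phi_{B/2}(\langle x,z\rangle)\le2$, while $\Phi_{B/2}(\theta)\ge2B/\pi^2\ge B/5$ for $\dt\theta\le1/B$. So $\dt{\langle x,z\rangle}\le1/B$ holds for at most a fraction $10/B$ of the $x\in V$. Take the digits given by the entries of $V$.
\end{proof}

Choosing all digits independently would give too many hash functions. Following Trevisan \cite{Tr} we choose them along a design, and as in \cite{RRV} we work in rounds of decreasing size.

\begin{lemma}\label{hash}
Let $|W|\le B$. There is an explicit family of at most $E$ maps $h$, each a $d$-tuple of digits from Lemma \ref{digits}, with $d=O(k^{2/3})$ and $B^d\le tE$, such that
\[\Ex_h|h(T)|\ge(1-6/k)|T|\]
whenever $W$ separates $T$ and $|T|\le2^k$.
\end{lemma}

\begin{proof}
Index the digits by $\{0,1\}^\ell$. Put $R=B/k^4\ge\sqrt B$ and start with $j=j_0:=\lceil k/\log R\rceil$. While $j\ge9$, perform the following round with $m=\lfloor j/9\rfloor\le\ell^3$. Let $I_1,\dots,I_m\subseteq\F_\ell^2$ be graphs of distinct polynomials of degree at most $2$. Choose a fresh uniform $\omega\in\{0,1\}^{\F_\ell^2}$, append the digits indexed by $\omega|_{I_1},\dots,\omega|_{I_m}$, and replace $j$ by $j-m$. At the end append nine independent uniform digits.

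The family consists of all outcomes. There are $O(\log k)$ rounds, so it has $2^{O(\ell^2\log k)}\le E$ members. Also $d\le j_0+9$ and $B^d=R^dk^{4d}\le tE$.

Let $y\in T$ be uniform. Its \emph{class} consists of the elements of $T$ that agree with it under all digits chosen so far. We show that, with high probability, the class has size at most $R^j$ between rounds. This holds at the start. Fix the earlier rounds and a class $A$ with $|A|\le R^j$. If $|A|\le R^{j-m}$ there is nothing to show, so assume that $|A|>R^{j-m}\ge R^{8m}\ge B^{4m}$.

Say that $y\in A$ \emph{fails at $i$} if the $i$-th digit of the round divides the size of its class by less than $R$. Fix $\omega$ outside $I_i$. Each earlier digit of the round then has at most four possible indices. Partition $A$ according to the values of all these digits. There are at most $B^{4m-4}\le|A|/B$ parts.

For every value of $\omega|_{I_i}$, a part $A'$ lies in a single class before the $i$-th digit. Its failing elements therefore take at most $R$ values under that digit. If they form a fraction $\xi$ of $A'$, then two independent elements of $A'$ agree under the digit with probability at least $\xi^2/R$. Averaging over $\omega|_{I_i}$ and using Lemma \ref{digits}, we obtain
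\[\Ex\,\xi^2\le R\,(20/B+1/|A'|).\]
The average of the right side with weights $|A'|/|A|$ is at most $21R/B=21/k^4$. So $y$ fails at $i$ with probability less than $5/k^2$.

There are at most $k$ digits in all rounds together. Hence, with probability at least $1-5/k$, the class of $y$ has at most $R^8\le B^8$ elements after the last round. The final nine digits then leave another element in it with probability at most $B^8(20/B)^9\le1/k$.
\end{proof}

We can now assemble the hash functions. Refine $W_0$ by Lemma \ref{top}. Then apply Lemma \ref{shrink} until the lists are shorter than $2^{k^{1/3}}$. To every resulting list apply Lemma \ref{hash}; for large $p$ do this for each offset $\phi=i/(Bk^2)$ with $0\le i<k^2$. Repeat the whole family cyclically up to the first length $D\ge n'$ that is a power of two. This gives maps
\[h_s:G\to\cB,\qquad0\le s<D,\qquad|\cB|=B^d.\]
We call the indices $s$ \emph{seeds} and the elements of $\cB$ \emph{buckets}. The \emph{generators} $x_1,x_2,\dots\in G$ of $h_s$ are the $O(k)$ linear forms defining its digits.

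For small $p$, let $M_s(b,y)$ be $1$ if $h_s(y)=b$ and $0$ otherwise. Let $P_s$ be the span of the generators, and call every $y$ \emph{interior} for $s$.

For large $p$ we use a filter, as is customary for sparse Fourier transforms \cite{HIKP}. Put $J=Bk^4$ and $F(\theta)=\int_0^{1/B}\Phi_J(\theta-\xi)\,d\xi$, and let
\[M_s(b,y)=\prod_{j=1}^dF\Big(\langle x_j,y\rangle+\phi-\frac{b_j}B\Big),\qquad P_s=\Big\{\sum_{j=1}^di_jx_j:i_j\in\Z,\ |i_j|<J\Big\}.\]
Call $y$ \emph{interior} for $s$ if every $\langle x_j,y\rangle+\phi$ has distance at least $1/(Bk^2)$ from $\frac1B\Z$.

In both cases $M_s\ge0$ and $\sum_bM_s(b,y)=1$. Moreover $M_s(b,\cdot)$ is a combination of the functions $y\mapsto\chi_y(x)$ with $x\in P_s$.

Finally, on every dyadic interval $I\subseteq\{0,\dots,D-1\}$ with $|I|\ge2$ fix an $\frac\alpha4$-expander $X_I$. Two seeds are \emph{adjacent} if they are joined in some $X_I$.

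\begin{defi}\label{sets}
Let $Q_s$ consist of $0$, the entries of $\Lambda_{s\bmod n'}$, and all $2^ix$, where $0\le i\le\lceil\log(Bk^2)\rceil$ and $x$ is a generator of $h_{s'}$ for a seed $s'$ adjacent to $s$. The sampling sets are
\[\Gamma_1:=\bigcup_sP_s,\qquad\Gamma_2:=\bigcup_s(P_s+Q_s).\]
\end{defi}

\begin{theor}\label{sizes}
We have $D\le nE$, $|\Gamma_1|\le tEn$ and $|\Gamma_2|\le tEn\log n$. Both sets can be constructed with $tEn^{O(1)}$ operations. Moreover:
\begin{enumerate}
\item[(i)] $\Ex_s|h_s(T)|\ge(1-\epsilon)|T|$ for all $T\subseteq G$ with $|T|\le2t$.
\item[(ii)] Every $y$ is interior for at least $(1-\epsilon)D$ seeds, and $\Ex_sM_s(h_s(y),y)\ge1-\epsilon$.
\item[(iii)] Given $y$, all $h_s(y)$, and all $x\cdot y$ with $x$ a generator or an element of some $Q_s$, can be computed with $En(\log n)^{O(1)}$ operations.
\end{enumerate}
\end{theor}

\begin{proof}
After Lemma \ref{top} the lists have length $2^\ell$ with $\ell=O(k)$. Each use of Lemma \ref{shrink} lowers $\sqrt\ell$ by at least $1/8$, so there are $O(\sqrt k)$ uses. The total length of the final lists, and hence their number, is at most $nk^{O(\sqrt k)}$. This gives $D\le nE$. Further $|P_s|\le(2Bk^4)^d\le tE$. A seed has $O(\log D)$ neighbours, so $|Q_s|\le E\log n$. The size bounds follow. Exhaustive search is needed only for fields, primes and groups of size at most $n^{O(1)}$ or $E$, which gives the construction time.

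Before the cyclic repetition, the loss in (i) is at most $\epsilon/4+O(k^{-1/2})+6/k\le\epsilon/2$. This proves (i).

Part (ii) is trivial for small $p$. For large $p$ fix the generators. At most $2d$ of the $k^2$ offsets make $y$ non-interior. Since $\Phi_J(\theta)\le1/(4J\dt\theta^2)$, the mass of $\Phi_J$ on $\dt\theta\ge1/(Bk^2)$ is at most $1/(2k^2)$. So $M_s(h_s(y),y)\ge1-d/k^2$ for interior $y$. Both claims follow from $6d/k^2\le\epsilon$.

For (iii), compute the $L_i(y)$ and follow the construction with $x\cdot y$ in place of $x$. The forms $x\circ L_i$ of Lemma \ref{base} cost $O(\log n)$ operations each. Every later entry of a list is zero, a multiple of an earlier entry, or a sum of two earlier entries, and there are at most $nE$ of them. Each digit costs at most $E$ operations, and each $Q_s$ at most $E\log n$.
\end{proof}

\section{Preliminaries to the reconstruction algorithms}

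For $u\in\C^G$ and $x\in Q_s$ define the \emph{bucket sums}
\[\cM_{s,x}u(b)=\sum_{y\in G}M_s(b,y)u_y\chi_y(x).\]
Expanding $M_s(b,\cdot)$ shows that $\cM_{s,x}\widehat f$ is a linear function of the values of $f$ on $x+P_s$. This linear map is a tensor product with one factor for each generator. It can thus be applied, one factor at a time, with $tE$ operations.

Put
\[\iota_s(y)=\big(1-M_s(h_s(y),y)\big)|u_y|+\sum_{y'\ne y}M_s(h_s(y),y')|u_{y'}|,\]
so that for every $x$
\begin{equation}\label{iota}
|\cM_{s,x}u(h_s(y))-u_y\chi_y(x)|\le\iota_s(y).
\end{equation}
Let $\tau_y$ be the $\lceil\delta D\rceil$-th largest of the numbers $\iota_s(y)$. At least $\delta D$ seeds have $\iota_s(y)\ge\tau_y$, and fewer than $\delta D$ have $\iota_s(y)>\tau_y$. The next lemma is a variant of the expander estimates in \cite{BGIKS,BIR}.

\begin{lemma}\label{key}
For every $u\in\C^G$ we have $\|\tau\|_{(t)}\le\eta\|u\|_1/100$.
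\end{lemma}

\begin{proof}
First let $T'\subseteq A\subseteq G$ with $|T'|\le t$. Split $A\setminus T'$ into at least one and at most $|A|/t+1$ sets $A_i$ of size at most $t$. By Theorem \ref{sizes}(i),
\begin{equation}\label{excess}
\Ex_s\big(|A\cap h_s^{-1}(h_s(T'))|-|h_s(T')|\big)\le\sum_i\Ex_s\big(|T'\cup A_i|-|h_s(T'\cup A_i)|\big)\le2\epsilon|A|.
\end{equation}

Now let $|T|=t$ and $\Theta=\sum_{y\in T}\tau_y$. Put $w_y=\max\{|u_y|,\tau_y\}$ for $y\in T$, and $w_y=|u_y|$ otherwise. In each non-empty fibre of $h_s$ choose a \emph{leader} with maximal $w_y$. Let $N_s$ be the set of non-leaders that lie in $T$ or have their leader in $T$.

For $\xi\ge0$ take $A=\{y:w_y>\xi\}$ and $T'=T\cap A$. Every element of $N_s\cap A$ lies in a fibre meeting $T'$, and the leader of such a fibre lies in $A\setminus N_s$. So \eqref{excess} gives $\Ex_s|N_s\cap A|\le2\epsilon|A|$. Integrating over $\xi$,
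\[\Ex_s\sum_{y\in N_s}w_y\le2\epsilon\|w\|_1\le2\epsilon(\Theta+\|u\|_1).\]

The leaders in $T$ have distinct buckets. The $\ell^1$ distance between $M_s(\cdot,y')$ and the indicator of $h_s(y')$ is $2(1-M_s(h_s(y'),y'))$. Therefore the sum of $\iota_s(y)$ over the leaders in $T$ is at most
\[\sum_{y'\in N_s}w_{y'}+2\sum_{y'\in G}\big(1-M_s(h_s(y'),y')\big)|u_{y'}|.\]
The sum of $\tau_y$ over the other elements of $T$ is at most $\sum_{y\in N_s}w_y$. With Theorem \ref{sizes}(ii) we get
\[\delta\Theta\le\Ex_s\sum_{y\in T}\min\{\iota_s(y),\tau_y\}\le4\epsilon\Theta+6\epsilon\|u\|_1.\]
Hence $\Theta\le12\epsilon\|u\|_1/\delta=\eta\|u\|_1/100$.
\end{proof}

\begin{lemma}\label{cut}
For $a,z\in\C^G$ we have $\|a-z^{[t]}\|_1\le\sigma_t(a)+3\|a-z\|_{(t)}$.
\end{lemma}

\begin{proof}
Let $T$ be the set of the $t$ indices kept in $z^{[t]}$, and let $\xi=\|a-z\|_{(t)}$. Then $\|a|_T\|_1\ge\|z\|_{(t)}-\xi\ge\|a\|_{(t)}-2\xi$, and $\|a-z^{[t]}\|_1\le\xi+\|a\|_1-\|a|_T\|_1$.
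\end{proof}

A bucket dominated by one frequency will reveal the buckets of that frequency for the adjacent seeds. The next lemma assembles this local information. The pruning step in its proof goes back to Upfal \cite{Up}.

\begin{lemma}\label{link}
Suppose that a map $\mathrm{pt}_{s,s'}:\cB\to\cB$ is given for every ordered pair of adjacent seeds. With $O(|\cB|D\log D)$ operations one can find at most $2|\cB|$ partial functions from seeds to buckets with the following property. Let $\psi$ be a function from seeds to buckets and let $A$ be a set of at least $(1-\alpha/8)D$ seeds, such that $\mathrm{pt}_{s,s'}(\psi(s))=\psi(s')$ for all adjacent $s,s'\in A$. Then one of the partial functions agrees with $\psi$ on at least $(1-3\alpha)D$ seeds.
\end{lemma}

\begin{proof}
Let $I$ be a dyadic interval with $|I|\ge2$. For $Z\subseteq I$ put $\mu(Z)=|Z|/|I|$, and let $\deg_Z(s)$ be the fraction of the edges of $X_I$ at $s$ that end in $Z$. Then
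\begin{equation}\label{mix}
\Ex_{s\in I}(\deg_Z(s)-\mu(Z))^2\le(\alpha/4)^2\mu(Z).
\end{equation}
We identify partial functions with their graphs. A \emph{core} on $I$ is a non-empty partial function $C\subseteq I\times\cB$ such that, for every $(s,b)\in C$, at least a fraction $1-\alpha$ of the edges $ss'$ of $X_I$ satisfy $(s',\mathrm{pt}_{s,s'}(b))\in C$.

\emph{Two cores that meet agree on at least $(1-3\alpha)|I|$ seeds.} Indeed, the set $Z$ on which they agree has $\deg_Z\ge1-2\alpha$ on $Z$, so \eqref{mix} gives $\mu(Z)\ge1-2\alpha-\alpha/4$. In particular every core has more than $|I|/2$ elements, and there are at most $2|\cB|$ pairwise disjoint cores on $I$.

\emph{The algorithm.} For $I=\{s\}$ store all $|\cB|$ functions on $I$. Treat the longer intervals in order of size. For each $C'$ stored for a half of $I$, define a function on $I$ by a vote. Its value at $s'$ is a most frequent $\mathrm{pt}_{s,s'}(b)$ over the edges $ss'$ of $X_I$ with $(s,b)\in C'$, and is arbitrary if there is no such edge. Delete elements violating the core condition for as long as possible. This never deletes an element of a core contained in the function. Store the remainder $C$ if it is non-empty and disjoint from all cores already stored for $I$. Using a queue and a table of the occupied pairs, this takes $O(|I|)$ operations for each $C'$. Return the functions stored for the full interval.

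\emph{Correctness.} Descend from the full interval, always into a half in which $A$ is at least as dense. The complement of $A$ has density at most $\alpha/8$ in each interval of this chain. We show by induction that each of them has a stored function agreeing with $\psi$ on a fraction at least $1-3\alpha$ of its seeds. This is clear for the singleton.

Let $I'$ be the chosen half of $I$, with such a function $C'$. Let $Z$ be the set of $s\in I'\cap A$ with $(s,\psi(s))\in C'$, and let $Z'=I'\setminus Z$. Then $\mu(Z')\le1/20$ and $\mu(Z)\ge9/20$. For $s'\in A$ the vote gives $\psi(s')$ unless $\deg_Z(s')\le1/4$ or $\deg_{Z'}(s')\ge1/4$. By \eqref{mix} these exceptions have density at most $25\alpha^2/32\le\alpha/8$. So the set $Z_0$ of seeds in $I$ that lie outside $A$ or receive a wrong value has $\mu(Z_0)\le\alpha/4$.

Enlarge $Z_0$, one seed at a time, by seeds with more than a fraction $\alpha$ of their edges in the current set. If $Z_0$ is empty, nothing is added. Otherwise the process stops before the size has doubled. For at that moment the density $\mu$ would be at most $\alpha/2$, and \eqref{mix} would give $(\mu/2)(\alpha/2)^2\le\alpha^2\mu/16$, which is false. The restriction of $\psi$ to the remaining seeds is a core $C^*$, and $C^*\subseteq C$.

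If $C$ is stored, we are done. If not, $C$ meets a stored core $C''$. Then $C\cap C''$ and $C^*$ are subsets of $C$ with more than $|I|/2$ elements each. So $C''$ meets $C^*$, and hence agrees with $\psi$ on at least $(1-3\alpha)|I|$ seeds.
\end{proof}

\begin{lemma}\label{estimate}
Let $u\in\C^G$. Suppose that numbers $m_{s,x}(b)$ within $\nu\ge0$ of $\cM_{s,x}u(b)$ are given for all $s$, $x\in Q_s$ and $b\in\cB$. Then with $\cT$ operations one can compute $v\in\C^G$ with
\[|v_y-u_y|\le4(\tau_y+\nu)\qquad\text{for all }y\in G.\]
\end{lemma}

\begin{proof}
Let $\theta_{s,x}(b)=\arg(m_{s,x}(b)/m_{s,0}(b))/(2\pi)$, or $0$ if this is undefined. For $s'$ adjacent to $s$ and each generator $x$ of $h_{s'}$, apply Lemma \ref{read} to the numbers $\theta_{s,2^ix}(b)$. For small $p$ round the result to $\frac1p\Z$. Let $\mathrm{pt}_{s,s'}(b)$ be the value of $h_{s'}$ given by these phases. Run Lemma \ref{link}.

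Split the first $n'\lfloor D/n'\rfloor$ seeds into blocks of $n'$ consecutive ones. For each returned partial function $C$ and each block, run Lemma \ref{locate} on the numbers $\theta_{s,x}(C(s))$, with $s$ in the block and $x\in\Lambda_{s\bmod n'}$. Use zeros where $C$ is undefined, and abort a run that fails or exceeds its time bound. This produces at most $2|\cB|D/n'\le tE\log n$ \emph{candidates}. For a candidate $y$ let $v_y$ be the median over $s$ of $m_{s,0}(h_s(y))$, taken separately for real and imaginary parts. Put $v_y=0$ otherwise. By Theorem \ref{sizes}(iii) all this takes $\cT$ operations.

For a candidate, \eqref{iota} gives $|v_y-u_y|\le\sqrt2(\tau_y+\nu)$. It remains to show that every $y$ with $|u_y|>4(\tau_y+\nu)$ is a candidate. Let $A$ be the set of seeds for which $\iota_s(y)\le\tau_y$ and $y$ is interior. Its complement has density at most $\delta+\epsilon\le\alpha/8$. For $s\in A$ and $x\in Q_s$, \eqref{iota} gives $m_{s,x}(h_s(y))=u_y\chi_y(x)(1+\xi)$ with $|\xi|\le1/4$. Therefore
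\[\dt{\theta_{s,x}(h_s(y))-\langle x,y\rangle}\le\arcsin(1/4)/\pi<1/10.\]
So Lemma \ref{read} yields the phases of the generators up to $1/(10Bk^2)$. This determines $h_{s'}(y)$ correctly when $y$ is interior for $s'$.

Lemma \ref{link} thus applies to $\psi(s)=h_s(y)$. For one of the returned functions, all but $4\alpha D$ seeds supply phases that are correct up to $1/10$. There are at least $D/(2n')$ blocks, so some block contains at most $8\alpha n'=\delta_0n'$ exceptions. For this block Lemma \ref{locate} returns $y$.
\end{proof}

Finally we must be able to subtract a known approximation from the bucket sums. For large $p$ we use the multimodular method of Kedlaya and Umans \cite{KU}.

\begin{lemma}\label{subtract}
Let $g$ have $O(t)$ non-zero entries. If $p$ is small, all $\cM_{s,x}g(b)$ can be computed exactly with $\cT$ operations. If $p$ is large and $\kappa\ge1$, they can be computed up to $2^{-\kappa}\|g\|_1$ with $\kappa\cT$ operations.
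\end{lemma}

\begin{proof}
Apply Theorem \ref{sizes}(iii) to the support of $g$. There are at most $En\log n$ pairs $(s,x)$. For small $p$ each frequency contributes to one bucket for each pair, and we are done.

Let $p$ be large and $\|g\|_1=1$, and fix $(s,x)$. The Fourier coefficients of $F$ have modulus at most $1$, and $(2J)^d\le2^{O(k)}$. So it suffices to evaluate $\sum_yg_y\chi_y$ on $x+P_s$ up to $2^{-\kappa-O(k)}$. These values are among the sums
\[\sum_yc_y\prod_{j=1}^dz_{y,j}^{\,i_j},\qquad0\le i_j<2J,\]
where $z_{y,j}=\chi_y(x_j)$ and $c_y=g_y\chi_y(x)\prod_jz_{y,j}^{-J}$. If $\kappa\ge t$, direct evaluation takes $\kappa tE$ operations.

Let $\kappa<t$. Round the $c_y$ and $z_{y,j}$ to $\kappa+O(k)$ binary places, which keeps the required accuracy, and scale them to Gaussian integers. The sums then have $N=O(dJ(\kappa+k))$ bits. They are determined by their residues modulo the primes $\ell\equiv1\pmod4$ up to $O(N)$. Here $N\le\kappa E$ and $N\le2^{O(k)}$. Listing sums of two squares gives a square root of $-1$ modulo each $\ell$. Thus each $\ell$ leads to two problems of the same form over $\F_\ell$.

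Lift such a problem to integers in $[0,\ell)$. The sums now have $O(dJk)$ bits, so they are determined modulo the primes $\ell'$ up to $O(dJk)$. Modulo $\ell'$, add up the $c_y$ belonging to the same point $(z_{y,j})_j\in\F_{\ell'}^d$. Then apply a Vandermonde matrix in each of the $d$ coordinates. This takes $O(td)+d\cdot O(dJk)^{d+1}\le tE$ operations. With fast Chinese remaindering, the reductions and recombinations cost $\kappa E$ operations for each input and output. The total for $(s,x)$ is $\kappa tE$.
\end{proof}

\section{Reconstruction algorithms}

Let $f:G\to\C$ be arbitrary. The first reconstruction uses only $f|_{\Gamma_1}$.

\begin{theor}\label{first}
Let $z\in\C^G$ minimize $\|z\|_1$ subject to $\sum_yz_y\chi_y(x)=f(x)$ for all $x\in\Gamma_1$. Then
\[\|\widehat f-z^{[t]}\|_1\le(1+\eta)\sigma_t(\widehat f).\]
\end{theor}

\begin{proof}
Put $u=\widehat f-z$ and $\sigma=\sigma_t(\widehat f)$. All $\cM_{s,0}u$ vanish, so \eqref{iota} gives $|u_y|\le\tau_y$ for every $y$. By Lemma \ref{key}, $\|u\|_{(t)}\le\eta\|u\|_1/100$.

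Let $T$ index $t$ largest entries of $\widehat f$. From $\|z\|_1\le\|\widehat f\|_1$ we get $\|u|_{G\setminus T}\|_1\le\|u|_T\|_1+2\sigma$. Thus $\|u\|_1\le2\|u\|_{(t)}+2\sigma$, and so $\|u\|_1\le3\sigma$. Lemma \ref{cut} bounds the error by $(1+9\eta/100)\sigma$.
\end{proof}

The second reconstruction uses $f|_{\Gamma_2}$. Its main loop is the sparse matching pursuit of \cite{BIR}. We write $\textsc{Estimate}(g,\nu)$ for the following procedure. Compute the bucket sums of $g$ up to $\nu$ by Lemma \ref{subtract} and subtract them from those of $\widehat f$. Then return the vector $v$ of Lemma \ref{estimate} for $u=\widehat f-g$.

\begin{theor}\label{second}
Let $\kappa\ge1$ be an integer. The algorithm below returns a vector $g$ with at most $t$ non-zero entries.
\begin{enumerate}
\item[(a)] If $p$ is small, it uses $tEn(\log n)^{O(1)}$ operations, and
\[\|\widehat f-g\|_1\le(1+\eta)\sigma_t(\widehat f).\]
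\item[(b)] If $p$ is large, it uses $\kappa^2tEn(\log n)^{O(1)}$ operations, and
\[\|\widehat f-g\|_1\le(1+\eta)\sigma_t(\widehat f)+2^{-\kappa}\|\widehat f\|_1.\]
\end{enumerate}
\begin{algorithmic}
\State Compute all $\cM_{s,x}\widehat f$ from $f|_{\Gamma_2}$ and set $g:=0$
\If{$p$ is small}
\For{$j=t,\lfloor t/2\rfloor,\lfloor t/4\rfloor,\dots,1$}
\State $g:=g+\textsc{Estimate}(g,0)^{[2j]}$
\EndFor
\For{$i$ from $1$ to $k^2$}
\State $g:=(g+\textsc{Estimate}(g,0))^{[t]}$
\EndFor
\Else
\For{$i$ from $1$ to $\kappa$}
\State $\nu:=\eta2^{-\kappa}\|g\|_1/(100t)$
\State $g:=(g+\textsc{Estimate}(g,\nu))^{[t]}$
\EndFor
\EndIf
\State \Return $g$
\end{algorithmic}
\end{theor}

\begin{proof}
The first line takes $\cT$ operations, and $g$ always has at most $4t$ non-zero entries. The running times follow from Lemma \ref{estimate} and from Lemma \ref{subtract}, the latter used with $\kappa+O(k)$ in place of $\kappa$.

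Put $\sigma=\sigma_t(\widehat f)$. Consider a step $g'=(g+v)^{[t]}$, and let $u=\widehat f-g$. By Lemmas \ref{cut}, \ref{estimate} and \ref{key},
\begin{equation}\label{step}
\|\widehat f-g'\|_1\le\sigma+3\|u-v\|_{(t)}\le\sigma+\frac{12\eta}{100}\|u\|_1+12t\nu.
\end{equation}

(b) Since $\|g\|_1\le\|\widehat f\|_1+\|u\|_1$, the right side of \eqref{step} is at most $\sigma+\frac\eta4\|u\|_1+\frac182^{-\kappa}\|\widehat f\|_1$. After $\kappa$ steps the error is therefore at most
\[\frac\sigma{1-\eta/4}+\Big(4^{-\kappa}+\frac{2^{-\kappa}}6\Big)\|\widehat f\|_1\le(1+\eta)\sigma+2^{-\kappa}\|\widehat f\|_1.\]

(a) We claim that a step of the first loop, with residual $u$ and estimate $v$, satisfies
\begin{equation}\label{halve}
\sigma_{\lfloor j/2\rfloor}(u-v^{[2j]})\le18t\,\sigma_j(u).
\end{equation}
Let $T$ index $j$ largest entries of $u$, and put $\sigma'=\sigma_j(u)$. Let $Z$ be the set of $y$ that share a bucket with an element of $T\setminus\{y\}$ for at least $\delta D$ seeds.

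Suppose that $|Z|>j/2$, and choose $Z'\subseteq Z$ with $j/2<|Z'|\le j$. In any set $A$, at most $2(|A|-|h_s(A)|)$ elements share their bucket with another element of $A$. Theorem \ref{sizes}(i) for $A=T\cup Z'$ then gives $\delta j/2<4\epsilon j$, which is false. So $|Z|\le\lfloor j/2\rfloor$.

As $p$ is small, $M_s$ is the indicator of the fibres of $h_s$. For $y\notin Z$ we thus have $\tau_y\le\sigma'$ and $|v_y-u_y|\le4\sigma'$. Outside $T\cup Z$ this gives $|v_y|\le5\sigma'$. Since $|T\cup Z|\le2j$, every entry dropped in passing to $v^{[2j]}$ has modulus at most $5\sigma'$. Now consider $u-v^{[2j]}$ outside $Z$. The at most $2j$ kept indices contribute at most $4\sigma'$ each. The dropped indices in $T$ contribute at most $9\sigma'$ each. All other indices contribute at most $\sigma'$ together. This proves \eqref{halve}.

The first loop has at most $k$ steps, so after it $\|\widehat f-g\|_1\le(18t)^k\sigma\le2^{k^2+4k}\sigma$. By \eqref{step} with $\nu=0$, the final error is at most
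\[\frac\sigma{1-\eta/4}+4^{-k^2}2^{k^2+4k}\sigma\le(1+\eta)\sigma.\qedhere\]
\end{proof}

\section{Further remarks}

We first justify the claim of optimality. By \cite[Theorem 2.7]{FPRU}, if $m$ real linear measurements allow every $a\in\R^N$ to be recovered with $\ell^1$ error at most $C\sigma_t(a)$, then $m\ge c\,t\ln(eN/t)$, where $c>0$ depends only on $C$. A sample of $f$ amounts to two real measurements of a real $\widehat f$. Moreover $\ln N\le\ln(eN/t)\ln(et)$. So every set with the property of Theorem \ref{first}, explicit or not, has $\Omega(tn/\log(2t))$ points. The size of $\Gamma_1$ exceeds this by a factor at most $2^{O(k^{2/3}\log k)}$, whatever $p$ and $r$ are.

The constants, and $k_0$ in particular, are very large, so the results are asymptotic in nature. Unlike \cite{Mo}, we make no claim about the restricted isometry property. We do not know whether $E$ can be replaced by a power of $\log t$ for all $p$, or whether the additive term in Theorem \ref{second}(b) can be removed without increasing the running time. When $\sigma_t(\widehat f)>0$, that term is at most $\eta\sigma_t(\widehat f)$ as soon as $2^\kappa\ge\|\widehat f\|_1/(\eta\sigma_t(\widehat f))$.

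Lemmas \ref{amp}, \ref{top} and \ref{shrink} hold, with the same proofs, in every finite abelian group. Lemma \ref{digits} uses either the field structure or division by small integers. For this reason groups such as $(\Z/4\Z)^r$ are not covered.

\end{document}
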